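# Min-Sum Clustering with Arbitrary and Submodular Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

In the penalized $k$-min-sum problem one forms $k$ clusters in a metric space, pays for all distances inside the clusters, and pays a penalty for the points left out. Hassin and Or gave a randomized approximation scheme for one cluster and additive penalties of bounded ratio.

We determine the best possible approximation ratio for every fixed $k$ when the penalty is a monotone submodular function of curvature at most $\kappa$, given by a value oracle. This ratio is an explicit function $\rho(\kappa)$, with $\rho(0)=1$ and $\rho(1)=4/3$. A deterministic algorithm achieves $\rho(\kappa)+\epsilon$ in time $(k+1)^{O(k^2/\epsilon^2)}N^{O(1)}$, where $N$ is the input length. For $\kappa>0$, achieving $\rho(\kappa)-\epsilon$ requires exponentially many oracle queries.

The case $\kappa=0$ is a deterministic approximation scheme for arbitrary additive penalties. For this case we also give a randomized scheme that uses $2^{(k/\epsilon)^{O(1)}}n^{1+o(1)}$ operations on $n$ points.

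**Keywords:** Min-sum clustering; outliers; submodular penalties; approximation scheme

## 1 Introduction

### 1.1 Clustering with penalties

Charging for unclustered points lets the objective function decide which points are outliers. Some points may be far more expensive to omit than others. Related points may also be cheaper to omit together than separately. This paper allows both possibilities.

Let $V$ be a set of $n\ge2$ vertices with symmetric nonnegative integer weights $w(u,v)$, where $w(v,v)=0$. We call $w$ a *metric* if it satisfies the triangle inequality. Write $w(v,S)=\sum_{u\in S}w(v,u)$ and $w(S)=\frac12\sum_{v\in S}w(v,S)$. For a vector $c$ indexed by $V$, write $c(S)=\sum_{v\in S}c_v$.

Let $\pi:2^V\to\mathbb N_0$ satisfy $\pi(\emptyset)=0$. The PENALIZED $k$-MIN-SUM PROBLEM, $k$PMS, asks for a partition $S=(S_0,S_1,\dots,S_k)$ of $V$, with empty parts allowed, that minimizes
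$$\operatorname{cost}(S)=\sum_{i=1}^k w(S_i)+\pi(S_0).$$
The minimum is denoted by opt.

Throughout, $\pi$ is *submodular*: $\pi(X)+\pi(Y)\ge\pi(X\cup Y)+\pi(X\cap Y)$. It is given by a value oracle, and the input length $N$ includes the largest bit length of its values. Put $p_v=\pi(\{v\})$. A monotone $\pi$ has *curvature at most* $\kappa\in[0,1]$ if
$$\pi(V)-\pi(V\setminus\{v\})\ge(1-\kappa)p_v\qquad\text{for all }v\in V.$$
This notion is from [4]. Curvature $0$ means that $\pi$ is *additive*, that is, $\pi(T)=p(T)$. Every monotone submodular function has curvature at most $1$.

### 1.2 Related work

Hassin and Or [11] introduced $k$PMS with additive penalties and proved that the metric case is NP-hard even for $k=1$. Their main theorem is a randomized approximation scheme for metric 1PMS when the ratio of the largest to the smallest penalty is bounded. For unrestricted additive penalties and fixed $k$ they obtain a 2-approximation. We know of no earlier approximation scheme for unrestricted penalties, and of no earlier work on min-sum clustering with submodular penalties.

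Without penalties, Fernandez de la Vega et al. [6] gave a scheme for every fixed $k$. Karthik et al. [15] recently obtained the running time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. Banerjee, Ostrovsky and Rabani [2] study a prescribed number of outliers, a model in which all outliers count equally. They give a bicriteria constant-factor approximation for arbitrary $k$.

Submodular penalties have been studied in facility location and network design [12, 17], including through the Lovász extension [3]. Our lower bound uses the hidden-set functions of Svitkina and Fleischer [18]. We mix them with an additive function to control the curvature, as do Iyer, Jegelka and Bilmes [14].

Our algorithms also use several known techniques. Representing a cluster by one vertex and its size appears in [10, 6]. Processing clusters by decreasing size appears in [6], and guessing approximate sizes and costs in [15]. Linearizing a quadratic objective through an exhaustively labeled sample is from [1], and nonuniform samples are used for metrics in [5]. Section 4.1 uses the hybrid method of [7], as do [5, 11].

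### 1.3 Our contribution

For $\kappa\in[0,1]$ put $b=1-\kappa$ and $\gamma=(1-b^2)/2$, and define
$$r_\kappa(\tau)=\frac{2-\tau}{(1-\gamma\tau)(2-\tau+\gamma\tau^2)},\qquad \rho(\kappa)=\max_{0\le\tau\le1}r_\kappa(\tau).$$
The derivative of the denominator in $\gamma$ is $-2\tau(1-\tau+\gamma\tau^2)\le0$. Thus the continuous function $\rho$ is nondecreasing. We have $\rho(0)=1$, $\rho(\frac12)\approx1.191$ and $\rho(1)=\frac43$.

Our main result is that, for every fixed $k$, $\rho(\kappa)$ is the approximation threshold of metric $k$PMS with monotone penalties of curvature at most $\kappa$ in the oracle model.

- A deterministic algorithm achieves $\rho(\kappa)+\epsilon$ in time $(k+1)^{O(k^2/\epsilon^2)}N^{O(1)}$. Without monotonicity it achieves $\frac43+\epsilon$ (Theorem 4.6).
- For $\kappa>0$, achieving $\rho(\kappa)-\epsilon$ requires $2^{\Omega(n)}$ queries, even with randomization and with all distances equal (Theorem 2.2).

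At $\kappa=0$ this removes the bounded ratio, the restriction to one cluster, and the randomization from the theorem of [11]. Since $\rho(\kappa)\ge r_\kappa(1)=1/(1-\gamma^2)$, no positive curvature bound admits an approximation scheme in the oracle model.

For metric instances with additive penalties we also give a randomized scheme using $2^{(k/\epsilon)^{O(1)}}n^{1+o(1)}$ operations (Theorem 4.7). For fixed $k$ and $\epsilon$ this is sublinear in the size of the distance matrix. Prohibitively large penalties give the ordinary $k$-min-sum problem, so this also reduces the doubly exponential factor of [15] to a singly exponential one.

Section 2 proves the lower bound. Section 3 shows how to round a fractional solution with the matching loss, for arbitrary weights. Section 4 finds a fractional solution of value close to opt when $w$ is a metric, and Section 4.1 gives the faster scheme.

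## 2 Lower bound

Both the lower bound and the rounding rest on a problem in one variable. For $A,s\ge0$ let
$$\Phi_A(s)=\min_{0\le h\le1}\{Ah^2+s(1-h)\}.$$
Here $h$ represents the clustered fraction of the vertices and $s$ the penalty per vertex.

**Lemma 2.1** *For all $A\ge0$ and $s\in[b,1]$,*
$$\min\{\Phi_A(1),\ \Phi_A(b)+s-b\}\le\rho(\kappa)\Phi_A(s).\tag{1}$$
*If $0<\tau\le1$, $A=1/(2\tau)$ and $s=1-\gamma\tau$, then both terms of the minimum equal $r_\kappa(\tau)\Phi_A(s)$.*

**Proof:** If $A=0$ or $s=0$, the left side of (1) is zero. Assume $A,s>0$, and write $\Phi=\Phi_A$ and $\tau=1/(2A)$. Then $\Phi(s)=A\phi(s\tau)$, where $\phi(z)=2z-z^2$ for $z\le1$ and $\phi(z)=1$ for $z\ge1$.

The two terms of the minimum agree at $s^*=b+\Phi(1)-\Phi(b)$. This lies in $[b,1]$, since $\Phi$ is nondecreasing and 1-Lipschitz. Consider the ratio of the left side of (1) to $\Phi(s)$. For $s\ge s^*$ it is nonincreasing. For $s\le s^*$ it equals
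$$\frac{1-(b-\Phi(b))/s}{\Phi(s)/s},$$
which is nondecreasing because $\Phi(b)\le b$ and $\Phi(s)/s$ is nonincreasing. Its maximum is therefore $\Phi(1)/\Phi(s^*)$.

If $\tau\le1$, then $\Phi(s)=s-s^2\tau/2$ on $[0,1]$. Hence $s^*=1-\gamma\tau$ and $\Phi(1)/\Phi(s^*)=r_\kappa(\tau)$.

Suppose $\tau>1$. If $b\tau\ge1$, the ratio is $1$. Otherwise $s^*\tau=(1+b^2\tau^2)/2\ge1-\gamma$, so the ratio is at most $1/\phi(1-\gamma)=r_\kappa(1)$. ∎

**Theorem 2.2** *Fix $k\ge1$, $\kappa\in(0,1]$ and $\epsilon>0$. Suppose that a randomized algorithm returns a $(\rho(\kappa)-\epsilon)$-approximation with probability at least $\frac12$ on every metric $k$PMS instance with a monotone submodular penalty of curvature at most $\kappa$. Then for infinitely many $n$ it makes $2^{\Omega(n)}$ oracle queries in the worst case. This holds even if all distances are equal.*

**Proof:** By continuity we may decrease $\kappa$ and $\epsilon$ slightly and assume that $\kappa$ is rational. Choose a rational $\tau\in(0,1]$ with $r_\kappa(\tau)>\rho(\kappa)-\epsilon$. Set
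$$A=\frac1{2\tau},\qquad s=1-\gamma\tau,\qquad y=s\tau,\qquad \alpha=\frac{s-b}{\kappa}=1-\Big(1-\frac\kappa2\Big)\tau.$$
Then $y,\alpha\in(0,1)$ and $\Phi_A(s)=Ay^2+s(1-y)$. By Lemma 2.1 there is a rational $\delta>0$ with
$$\frac{\Phi_A(1)}{\Phi_A(s)+\delta}>\rho(\kappa)-\epsilon.\tag{2}$$

Let $n$ be large with $\alpha n$ integral, and give every pair of distinct vertices the distance $2kA/n$. Dividing $hn$ vertices into $k$ clusters costs at least $Ah^2n-kA$. A balanced division costs at most $Ah^2n$.

Let $R$ contain each vertex independently with probability $1-y$. Put $\sigma=(\alpha(1-y)+\delta)n$ and
$$\pi_0(T)=b|T|+\kappa\min\{|T|,\alpha n\},\qquad \pi_R(T)=b|T|+\kappa\min\{|T|,\ \alpha n,\ |T\setminus R|+\sigma\}.$$
The function $\min\{|T|,|T\setminus R|+\sigma\}=|T\setminus R|+\min\{|T\cap R|,\sigma\}$ is monotone and submodular, and truncation at $\alpha n$ preserves both properties. So both penalties are monotone and submodular. Their marginal values lie in $[b,1]$, so their curvature is at most $\kappa$. Scaling by a suitable constant times $n$ makes all data integral.

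Under $\pi_0$, every solution costs at least
$$n\min\{\Phi_A(1),\Phi_A(b)+\kappa\alpha\}-kA=n\Phi_A(1)-kA.\tag{3}$$
With probability $1-o(1)$ we have $|R|=(1-y)n+o(n)$. Taking $S_0=R$ then shows that the optimum under $\pi_R$ is at most
$$n\big(Ay^2+(b+\kappa\alpha)(1-y)+\delta+o(1)\big)=n\big(\Phi_A(s)+\delta+o(1)\big).\tag{4}$$

Fix a set $T$ and a subset $T'\subseteq T$ of size $\min\{|T|,\alpha n\}$. If $\pi_R(T)\ne\pi_0(T)$, then $|T'\setminus R|+\sigma<|T'|$, and so $|T'\cap R|>(1-y)|T'|+\delta n$. By Hoeffding's inequality this has probability at most $e^{-2\delta^2n}$.

Suppose the algorithm makes at most $e^{\delta^2n}$ queries. Fix its random bits and run it on $\pi_0$. With probability $1-o(1)$ over $R$, the two penalties agree on all its queries and on the set $S_0$ it returns. On $\pi_R$ it then returns the same solution at the same cost. By (2)–(4) and averaging, there is an $R$ on which its success probability is $o(1)$. ∎

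## 3 Rounding a fractional solution

This section does not use the triangle inequality.

An ordering $v_1,\dots,v_n$ of $V$ defines a *greedy vector* $q$ by
$$q_{v_j}=\pi(\{v_1,\dots,v_j\})-\pi(\{v_1,\dots,v_{j-1}\}).$$
For $z\in[0,1]^V$, the Lovász extension of $\pi$ satisfies [16]
$$\hat\pi(z):=\int_0^1\pi(\{v:z_v>\theta\})\,d\theta=\max\{q\cdot z:q\text{ is a greedy vector}\}.\tag{5}$$
The maximum is attained by ordering $V$ by nonincreasing $z_v$.

A *fractional solution* is a tuple $x=(x^1,\dots,x^k)$ of vectors in $[0,1]^V$ with $y:=\sum_ix^i\le\mathbf 1$. With $W$ the matrix of weights, its value is
$$F(x)=\sum_{i=1}^kQ(x^i)+\hat\pi(\mathbf 1-y),\qquad\text{where } Q(z)=\tfrac12z^{\mathsf T}Wz.$$
On integral solutions, $F$ equals the cost.

The rounding marks each vertex with some probability $\beta$. It then clusters the vertex with probability $g$ if it is marked, and with probability $h$ otherwise. Call $(\beta,g,h)\in[0,1]^3$ *$r$-admissible* for a number $y\in[0,1]$ if
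$$\beta g^2+(1-\beta)h^2\le ry^2,\tag{6}$$
$$\beta(s-bg)+(1-\beta)(1-h)\le rs(1-y)\qquad\text{for all }s\in[b,1].\tag{7}$$
By linearity, it suffices to check (7) at $s=b$ and $s=1$.

**Lemma 3.1** *Let $1/\delta\ge5$ be an integer. Every $y\in[0,1]$ has a $(\rho(\kappa)+3\delta)$-admissible triple whose entries are multiples of $\delta^3$.*

**Proof:** For $y\le\delta$ take $(1,0,0)$, and for $y\ge1-\delta$ take $(0,0,1)$. These work because $(1+3\delta)(1-\delta)^2\ge1$.

Now let $\delta<y<1-\delta$ and $\rho=\rho(\kappa)$. Let $K$ be the convex hull of the two curves
$$\{(g^2,\ b-bg,\ 1-bg):0\le g\le1\},\qquad\{(h^2,\ 1-h,\ 1-h):0\le h\le1\}.$$
We claim that some point of $K$ is coordinatewise at most $\zeta=\rho\cdot(y^2,\,b(1-y),\,1-y)$.

Suppose not. Since $K$ is compact, there is a nonnegative vector $(A,\mu,\nu)$ whose inner product with every point of $K$ exceeds its inner product with $\zeta$. Taking $g=0$ shows that $\mu+\nu>0$, so we may assume $\mu+\nu=1$. Put $s=\mu b+\nu$. Minimizing over each curve gives
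$$\min\{\Phi_A(b)+s-b,\ \Phi_A(1)\}>\rho\,(Ay^2+s(1-y))\ge\rho\,\Phi_A(s),$$
contrary to Lemma 2.1. This proves the claim.

Write the claimed point as a convex combination of points on the curves. Let $\beta$ be the total weight on the first curve, and let $g$ and $h$ be the mean parameters on the two curves. By convexity of the square, $(\beta,g,h)$ is $\rho$-admissible.

Round $g$, $h$ and then $\beta$ up to multiples of $\delta^3$. The left side of (6) grows by at most $3\delta^3\le3\delta y^2$. The left side of (7) grows by at most $\delta^3s\le\delta s(1-y)$. ∎

**Theorem 3.2** *Let $x$ be a rational fractional solution and let $1/\delta\ge5$ be an integer. In deterministic time polynomial in $N$, the length of $x$, and $1/\delta$, one can find*

1. *a solution of cost at most $(\rho(\kappa)+3\delta)F(x)$, if $\pi$ is monotone with curvature at most $\kappa$;*
2. *a solution of cost at most $\frac43F(x)$, for any submodular $\pi\ge0$.*

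**Proof:** *Part 1.* The least valid $\kappa$ can be computed with $2n+1$ queries, and we use this value. Let $r=\rho(\kappa)+3\delta$. For each $v$, search the grid of Lemma 3.1 for a triple $(\beta_v,g_v,h_v)$ that is admissible for $y_v$ with the least factor. This triple is $r$-admissible.

Draw $\theta$ uniformly from $[0,1)$ and mark the set $B=\{v:\beta_v>\theta\}$. Let $\omega_v=g_v$ for $v\in B$, and $\omega_v=h_v$ otherwise. Given $\theta$, place the vertices independently: $v$ joins $S_i$ with probability $\omega_vx^i_v/y_v$ for $i\ge1$, and joins $S_0$ with probability $1-\omega_v$. If $y_v=0$, then $\omega_v=0$ by (6), and $v$ joins $S_0$.

By the Cauchy–Schwarz inequality and (6), $E[\omega_u\omega_v]\le ry_uy_v$. So distinct vertices $u,v$ both join $S_i$ with probability at most $rx^i_ux^i_v$. Hence $E[w(S_i)]\le rQ(x^i)$.

Let $q$ be the greedy vector of an ordering by nonincreasing $\beta_v$. Every possible $B$ is a prefix of this ordering, so $\pi(B)=q(B)$. Every marginal value of $v$ lies in $[bp_v,p_v]$. Therefore $bp_v\le q_v\le p_v$, and
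$$\pi(S_0)\le\pi(S_0\cap B)+p(S_0\setminus B)\le q(B)-b\,p(B\setminus S_0)+p(S_0\setminus B).\tag{8}$$
The expected contribution of $v$ to the right side is
$$\beta_v(q_v-bp_vg_v)+(1-\beta_v)p_v(1-h_v)\le rq_v(1-y_v).$$
This is (7) with $s=q_v/p_v$; if $p_v=0$, both sides vanish. By (5), the sum of these contributions is at most $r\hat\pi(\mathbf 1-y)$. Thus $\sum_{i\ge1} w(S_i)$ plus the right side of (8) has expectation at most $rF(x)$.

There are at most $n+1$ possible sets $B$. For each of them, this upper bound is a sum of explicit terms involving one or two vertices. Place the vertices one at a time without increasing its conditional expectation, and return the best solution found.

*Part 2.* Draw $\theta\in(0,1]$ with density $\frac43\min\{2\theta,1\}$. Let $S_0=\{v:y_v<\theta\}$, and place every other $v$ independently in $S_i$ with probability $x_v^i/y_v$. The density is at most $\frac43$, so $E[\pi(S_0)]\le\frac43\hat\pi(\mathbf 1-y)$.

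Two vertices $u,v$ are both clustered with probability at most $\frac43\min\{y_u,y_v\}^2\le\frac43y_uy_v$. Hence $E[w(S_i)]\le\frac43Q(x^i)$. Derandomize as in Part 1. ∎

## 4 Optimal approximation for metric $k$PMS

From now on $w$ is a metric, $0<\epsilon\le1$, and $\delta=1/\lceil200/\epsilon\rceil$. The constants are not optimized. We use two results from [9].

- A rational submodular function can be minimized in oracle polynomial time.
- A linear program whose inequalities have polynomial bit length can be solved exactly in polynomial time, given a polynomial-time separation procedure.

A good cluster may be a tiny part of $V$, so a sample of $V$ need not meet it. We will use submodular minimization to find a set that contains the clusters and is small enough, in a suitable weighting, to be sampled.

Let $L$ be the power of two with $\max\{1,\text{opt}\}\le L<2\max\{1,\text{opt}\}$. It will be found by exhaustive search. Put
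$$\ell=1+\lceil\log_2n\rceil,\qquad\eta=\frac{\delta L}{k\ell},\qquad\Gamma=432.$$
Let $H_m=\sum_{j=1}^m1/j$. We compare with a solution $C=(C_0,\dots,C_k)$ that minimizes the *regularized cost*
$$\operatorname{cost}(C)+\eta\sum_{i=1}^kH_{|C_i|}.$$
The added term gives every clustered vertex a positive marginal cost. Let $C_1,\dots,C_{k'}$ be the nonempty clusters, with sizes $m_1\ge\dots\ge m_{k'}$. Since $H_n\le\ell$,
$$\operatorname{cost}(C)+k'\eta\le\text{opt}+\delta L\le2L.\tag{9}$$

For $1\le i\le k'$ define
$$d_i(v)=w(v,C_i)+\eta/m_i,$$
and let $z_i^*$ minimize $d_i$ over $V$. Let $M_i$ and $D_i$ be the powers of two, with integer exponents, such that
$$M_i\le m_i<2M_i,\qquad D_i\le d_i(z_i^*)<2D_i.$$
The average of $d_i$ over $C_i$ is $(2w(C_i)+\eta)/m_i\le4L/m_i$. Hence
$$\frac{\eta}{4M_i}<D_i\le\frac{4L}{M_i}.\tag{10}$$
Summing the triangle inequality over $C_i$, and then using $d_i\ge D_i$, gives for all $u,v\in V$
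$$w(u,v)\le\frac{d_i(u)+d_i(v)}{M_i}\le\frac{2d_i(u)d_i(v)}{M_iD_i}.\tag{11}$$

For $c\in\mathbb Q_{\ge0}^V$, let $U(c)$ be any minimizer of the submodular function $U\mapsto c(U)+\pi(V\setminus U)$.

**Lemma 4.1**

1. *If $v\in C_i$ and $1\le i,j\le k'$, then $d_i(v)\le d_j(v)$.*
2. *Suppose $c_v<d_i(v)/2$ whenever $v\in C_i$ and $1\le i\le k'$. Then $U=U(c)$ contains $V\setminus C_0$, and $c(U)\le2L$.*

**Proof:** Moving $v$ from $C_i$ to another cluster $C_j$ changes the regularized cost by $w(v,C_j)+\eta/(m_j+1)-d_i(v)$. This is nonnegative, which proves Part 1.

For Part 2, let $O=V\setminus U$ and $X=O\setminus C_0$. Suppose $X\ne\emptyset$. Removing $X$ from the clusters saves, in edge weights and harmonic terms, at least
$$\sum_{i=1}^{k'}\ \sum_{v\in X\cap C_i}\Big(\frac{w(v,C_i)}2+\frac\eta{m_i}\Big)>c(X).$$
Submodularity and the choice of $C$ give
$$\pi(O)-\pi(O\setminus X)\ge\pi(C_0\cup X)-\pi(C_0)>c(X).$$
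So $U\cup X$ has a smaller value than $U$, a contradiction.

Finally, comparing $U$ with $V\setminus C_0$ and using (9),
$$c(U)\le c(V\setminus C_0)+\pi(C_0)\le\operatorname{cost}(C)+k'\eta/2\le2L.\qquad∎$$

**Definition 4.2** *A* guess *is a sequence of at most $k$ triples $(M_i,D_i,z_i)$, where $M_i,D_i$ are powers of two and $z_i\in V$. It defines the functions*
$$a_i(v)=\frac{M_iw(v,z_i)+D_i}{24}.$$
*The $i$-th triple is* accurate *if $M_i,D_i$ have the values defined above and $w(z_i,z_i^*)\le8D_i/M_i$. The guess is* accurate *if it consists of $k'$ accurate triples.*

**Lemma 4.3** *If the $i$-th triple is accurate, then $d_i(v)/\Gamma\le a_i(v)<d_i(v)/2$ for all $v\in V$, and $a_i(C_i)\le4M_iD_i$.*

**Proof:** By the triangle inequality,
$$d_i(v)\le m_iw(v,z_i^*)+d_i(z_i^*)\le2M_iw(v,z_i)+18D_i\le\Gamma a_i(v).$$
By (11),
$$24a_i(v)\le M_iw(v,z_i^*)+9D_i\le d_i(v)+d_i(z_i^*)+9D_i\le11d_i(v).$$
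Finally, $w(C_i)\le m_iw(z_i^*,C_i)$, so $a_i(C_i)\le w(C_i)+\eta/2\le m_id_i(z_i^*)\le4M_iD_i$. ∎

**Lemma 4.4** *Given $L$, one can compute in time $(k\ell/\delta)^{O(k)}N^{O(1)}$ a list of $(k\ell/\delta)^{O(k)}$ guesses, one of which is accurate.*

**Proof:** We build a tree of depth at most $k$, rooted at the empty guess, and list all its nodes. To extend a guess of length $i-1$, try all powers of two $M_i\in[1,n]$ and all $D_i$ in the range (10). For each pair compute
$$\lambda=\frac\eta{2\Gamma M_i},\qquad c_v=\min\{\lambda,a_1(v),\dots,a_{i-1}(v)\},\qquad Y=\{v\in U(c):c_v=\lambda\}.$$
Discard the pair if $|Y|>2L/\lambda=4\Gamma M_ik\ell/\delta$.

Otherwise consider the balls $\{v\in Y:w(v,z)\le4D_i/M_i\}$, for $z\in V$, that have at least $M_i/2$ vertices. Choose a maximal family of pairwise disjoint such balls, and try the center of each as $z_i$. There are at most $8\Gamma k\ell/\delta$ centers. This proves the bounds on size and time, which hold even if $L$ is wrong.

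Suppose that $i\le k'$, that the first $i-1$ triples are accurate, and that $M_i,D_i$ are correct. Then $\lambda<\eta/(\Gamma m_i)$. Let $v\in C_j$ with $j\ge1$.

- If $j<i$, then $c_v\le a_j(v)<d_j(v)/2$.
- If $j\ge i$, then $m_j\le m_i$, and so $c_v\le\lambda<\eta/(2m_j)\le d_j(v)/2$.

Thus Lemma 4.1 applies. It gives $C_i\subseteq U(c)$ and $\lambda|Y|\le2L$, so the pair is not discarded. For $v\in C_i$ and $j<i$ we have
$$a_j(v)\ge d_j(v)/\Gamma\ge d_i(v)/\Gamma>\lambda.$$
Hence $C_i\subseteq Y$.

Since $w(z_i^*,C_i)<2D_i$, fewer than $M_i/2$ vertices of $C_i$ are farther than $4D_i/M_i$ from $z_i^*$. The ball around $z_i^*$ therefore has at least $M_i/2$ vertices. By maximality it meets a chosen ball, whose center is within $8D_i/M_i$ of $z_i^*$. The lemma follows by induction on $i$. ∎

For a nonempty guess, now define
$$c_v=\min_ia_i(v),\qquad U=U(c),\qquad U_i=\{v\in U:a_i(v)\le\Gamma c_v\},$$
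$$K_i=\{z\in[0,1]^V:\ z_v=0\text{ for }v\notin U_i,\quad a_i\cdot z\le4M_iD_i\}.$$
Suppose the guess is accurate. For $v\in C_i$ and every $j$, Lemmas 4.1 and 4.3 give $a_i(v)\le d_i(v)\le d_j(v)\le\Gamma a_j(v)$. The same lemmas then yield
$$c(U)\le2L,\qquad\mathbf 1_{C_i}\in K_i,\qquad d_i\le\Gamma c\ \text{ on }C_i,\qquad d_i\le\Gamma^2c\ \text{ on }U_i.\tag{12}$$

We next improve the constant-factor estimates $a_i$ by sampling. For a vector $e_i\in\mathbb Q^V$, define
$$\operatorname{err}_i=\max_{z\in K_i}\sum_vz_v\,|w(v,C_i)-e_i(v)|.$$

**Lemma 4.5** *For a nonempty guess with $0<c(U)\le2L$, one can compute a list of tuples $(e_i)_i$ in deterministic time $(k+1)^{O(k^2/\epsilon^2)}N^{O(1)}$. If the guess is accurate, some tuple in the list has $\sum_i\operatorname{err}_i\le\delta L$.*

**Proof:** Let $t=(8\Gamma^2k/\delta)^2$, and let $P$ be a prime between $\max\{2n,t\}$ and twice that number. Since $\sum_{v\in U}\lceil Pc_v/(4L)\rceil\le P/2+n\le P$, there is a map $\chi:\mathbb Z_P\to U$ with
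$$\sigma_v:=|\chi^{-1}(v)|/P\ge c_v/(4L)\qquad\text{for all }v\in U.$$
For each $(s_0,s_1)\in\mathbb Z_P^2$, form the sample $u_j=\chi(s_0+js_1)$, $j=1,\dots,t$. For each labeling of the indices $j$ by $0,\dots,k$, list the tuple
$$e_i(v)=\frac1t\sum_{j\text{ labeled }i}\frac{w(v,u_j)}{\sigma_{u_j}}.$$
The list has at most $P^2(k+1)^t$ members.

Assume the guess is accurate. Choose $(s_0,s_1)$ uniformly, and label $j$ by the part of $C$ containing $u_j$. The $u_j$ are pairwise independent with distribution $\sigma$, and $E[e_i(v)]=w(v,C_i)$. For $u\in C_i$, (11) and (12) give $w(v,u)/\sigma_u\le8\Gamma Ld_i(v)/(M_iD_i)$. Therefore
$$\operatorname{Var}[e_i(v)]\le\frac1t\sum_{u\in C_i}\frac{w(v,u)^2}{\sigma_u}\le\frac{8\Gamma L\,d_i(v)^2}{tM_iD_i}.$$
Every $z\in K_i$ has $\sum_vz_v^2d_i(v)\le4\Gamma M_iD_i$. By the Cauchy–Schwarz inequality,
$$\operatorname{err}_i^2\le4\Gamma M_iD_i\sum_{v\in U_i}\frac{(w(v,C_i)-e_i(v))^2}{d_i(v)}.$$
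By (12), $d_i(U_i)\le2\Gamma^2L$. Taking expectations,
$$E[\operatorname{err}_i^2]\le\frac{32\Gamma^2L\,d_i(U_i)}t\le\frac{64\Gamma^4L^2}t=\Big(\frac{\delta L}k\Big)^2.$$
Hence $E[\sum_i\operatorname{err}_i]\le\delta L$, and some sample satisfies this bound. ∎

Given $e_i$, we replace the quadratic function $Q$ by the convex function
$$\bar Q_i(z)=\frac12\Big(e_i\cdot z+\max_{z'\in K_i}z'\cdot(Wz-e_i)\Big).$$
Taking $z'=z$ shows that $Q\le\bar Q_i$ on $K_i$. For an accurate guess, $e_i\cdot\mathbf 1_{C_i}\le2w(C_i)+\operatorname{err}_i$, and at $z=\mathbf 1_{C_i}$ the maximum is at most $\operatorname{err}_i$. Thus
$$\bar Q_i(\mathbf 1_{C_i})\le w(C_i)+\operatorname{err}_i.\tag{13}$$

Consider the following program, in which $i$ ranges over the triples of the guess and the remaining $x^i$ are zero:
$$\text{minimize }\ \sum_i\bar Q_i(x^i)+\hat\pi\Big(\mathbf 1-\sum_ix^i\Big)\quad\text{subject to }\ x^i\in K_i,\ \ \sum_ix^i\le\mathbf 1.\tag{14}$$
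Each term is a maximum of finitely many affine functions of polynomial bit length. A maximizing function is found by fractional knapsack for $\bar Q_i$, and by (5) for $\hat\pi$. With one extra variable per term, (14) is a linear program with a separation procedure. It can therefore be solved exactly in time polynomial in $N$ and $k/\epsilon$.

The complete algorithm is given in Figure 1.

```
SP
input   A metric w on V, an oracle for π, k, ε.
output  A partition (S_0, ..., S_k) of V.
begin
  X := {the all-zero fractional solution}.
  for every power of two L with 1 ≤ L ≤ 2 max{1, π(V)}
    for every nonempty guess of Lemma 4.4 with 0 < c(U) ≤ 2L
      for every tuple (e_i) of Lemma 4.5
        Add an optimal solution of (14) to X.
  x := a member of X with the least value of F.
  return the rounding of x given by Theorem 3.2.
end SP
```

Figure 1: Algorithm SP

**Theorem 4.6** *On metric $k$PMS, Algorithm SP runs in deterministic time $(k+1)^{O(k^2/\epsilon^2)}N^{O(1)}$. It returns a $(\rho(\kappa)+\epsilon)$-approximation if $\pi$ is monotone submodular with curvature at most $\kappa$, and a $(\frac43+\epsilon)$-approximation for any submodular $\pi\ge0$. In particular, it returns a $(1+\epsilon)$-approximation for arbitrary additive penalties.*

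**Proof:** Since $k\log\ell\le k^2+\log^2\ell$, we have
$$\ell^{O(k)}\le2^{O(k^2)}n^{o(1)}.\tag{15}$$
There are $O(N)$ values of $L$, so the running time follows from Lemmas 4.4 and 4.5.

Consider the correct $L$. If $k'=0$, the all-zero solution has value $\operatorname{cost}(C)$. Otherwise take an accurate guess and a tuple with $\sum_i\operatorname{err}_i\le\delta L$. By (12) and (13), the optimum of (14) is at most $\operatorname{cost}(C)+\delta L$, and its objective bounds $F$ from above. In both cases (9) shows that the selected $x$ satisfies
$$F(x)\le\text{opt}+2\delta L.$$

Let $\rho$ be $\rho(\kappa)$ in the monotone case and $\frac43$ otherwise. By Theorem 3.2, the returned cost is at most $(\rho+3\delta)(\text{opt}+2\delta L)$.

If $\text{opt}\ge1$, this is at most $(\rho+3\delta)(1+4\delta)\text{opt}\le(\rho+\epsilon)\text{opt}$. If $\text{opt}=0$, then $L=1$ and the cost is an integer smaller than $1$, so it is zero. ∎

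### 4.1 A sublinear-time scheme for additive penalties

For additive penalties we may take $U(c)=\{v:c_v\le p_v\}$, which is computed in $O(n)$ operations. We will also replace the program (14) by a greedy procedure. Here an *operation* is an arithmetic step, a comparison, a random draw, or reading one distance or penalty.

**Theorem 4.7** *For metric $k$PMS with arbitrary additive penalties, a randomized algorithm returns a $(1+\epsilon)$-approximation with probability at least $\frac23$. It uses*
$$2^{(k/\epsilon)^{O(1)}}\,n\,\ell^{O(k)}\le2^{(k/\epsilon)^{O(1)}}n^{1+o(1)}$$
*operations, where $\ell=1+\lceil\log_2n\rceil$.*

**Proof:** *Finding $L$.* We adapt farthest-point traversal [8]. Let $\psi_0(v)=p_v$. For $j=1,\dots,k+1$, choose $v_j$ maximizing $\psi_{j-1}$ and set $\psi_j(v)=\min\{\psi_{j-1}(v),w(v,v_j)\}$. Put $\psi=\psi_k(v_{k+1})$.

Every vertex has penalty at most $\psi$ or is within $\psi$ of one of $v_1,\dots,v_k$. This gives a solution of cost at most $n^2\psi$, which we return if $\psi=0$. Otherwise $v_1,\dots,v_{k+1}$ have penalties and pairwise distances at least $\psi$, so $\text{opt}\ge\psi$. This leaves $O(\ell)$ candidates for $L$.

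For each candidate we repeat the following trial, which we analyze for the correct $L$. A trial that draws the empty guess, or that would have to sample from an empty set, returns $S_0=V$.

*Drawing a guess.* Follow the construction of Lemma 4.4, but choose the length of the guess and each $M_i,D_i$ uniformly from their ranges. Choose $z_i$ uniformly from $Y$.

If the earlier choices are right, that proof shows that $|Y|\le4\Gamma M_ik\ell/\delta$ and that at least $M_i/2$ vertices of $Y$ are accurate choices of $z_i$. So the guess is accurate with probability at least $(k\ell/\delta)^{-O(k)}$. Assume that it is. If $k'=0$, the trial returns $C$, so assume $k'\ge1$. Compute $c$, $U$ and the sets $U_i$.

*A modified objective.* We consider only solutions with $S_i\subseteq U_i$ for $1\le i\le k'$ and with all other clusters empty. By (12), $C$ is one of them. Let $\xi=\delta/k$. Call $i\in\{1,\dots,k'\}$ *light* if $M_iD_i\le\xi^2L$, and *heavy* otherwise. Set $f_0=p$, set $f_i=0$ for heavy $i$, and for light $i$ set
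$$f_i(v)=\frac{\xi L}{M_i}+\frac{3M_i}\xi\,w(v,z_i).$$
Define
$$\Psi(S)=\sum_{i=0}^{k'}f_i(S_i)+\sum_{i\text{ heavy}}w(S_i).$$
If $\Psi(S)\le3L$, then every light $i$ has $|S_i|\le3M_i/\xi$, and so $w(S_i)\le|S_i|\,w(z_i,S_i)\le f_i(S_i)$. Hence
$$\Psi(S)\le3L\quad\text{implies}\quad\operatorname{cost}(S)\le\Psi(S).\tag{16}$$
Also $w(z_i,C_i)\le\Gamma a_i(z_i)=18D_i$. For light $i$ this gives $f_i(C_i)\le2\xi L+54\xi L$. By (9),
$$\Psi(C)\le\text{opt}+57\delta L.\tag{17}$$
Let $\sigma_v=c_v/c(U)$ for $v\in U$, and let $\Lambda=8\Gamma^4/\xi^2$. By (11) and (12),
$$w(u,v)\le\Lambda L\,\sigma_u\sigma_v\qquad\text{for heavy }i\text{ and }u,v\in U_i.\tag{18}$$

*Placing the vertices.* Put $V\setminus U$ in $S_0$. Divide $U$ greedily into $O(\Lambda/\delta)$ blocks $Z$, each of which is a singleton or has $\sigma(Z)\le\delta/\Lambda$. Process the blocks in order. When $Z$ is reached, let $S$ be the hybrid solution that follows the algorithm on earlier blocks and follows $C$ elsewhere.

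Draw $t'=(\Lambda/\xi)^2$ fresh independent vertices $u_j$ from $\sigma$. Suppose for now that their parts in $S$ are known. For heavy $i$ and $v\in Z\cap U_i$, an unbiased estimate of $w(v,S_i\setminus Z)$ is
$$e_i(v)=\frac1{t'}\sum_{j:\,u_j\in S_i\setminus Z}\frac{w(v,u_j)}{\sigma_{u_j}}.$$
By (18), each summand lies in $[0,\Lambda L\sigma_v]$. The expected absolute error is therefore at most $\Lambda L\sigma_v/\sqrt{t'}=\xi L\sigma_v$. Set $e_i=0$ for $i=0$ and for light $i$. Place each $v\in Z$ in a permitted part $i$ that minimizes $f_i(v)+e_i(v)$.

This step increases the value of $\Psi$ on the hybrid by at most the sum of two nonnegative quantities:

- twice the total absolute error of the estimates, which has expectation at most $2\delta L\sigma(Z)$;
- the weight of the pairs inside $Z$ that now share a heavy cluster, which is at most $\delta L\sigma(Z)$ by (18) and the choice of the blocks.

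Summed over all blocks, these quantities have expectation at most $3\delta L$. By Markov's inequality, their sum is at most $6\delta L$ with probability at least $\frac12$. In that event, (16) and (17) show that the final solution costs at most
$$\text{opt}+63\delta L\le(1+126\delta)\text{opt}.$$

The actual trial guesses the part of each sample entry independently and uniformly. Whatever the samples are, all these guesses are right with the same probability, which is at least $(k+1)^{-O(t'\Lambda/\delta)}$. Conditioning on this event therefore leaves the distribution of the samples unchanged.

Thus a trial uses $n(k/\epsilon)^{O(1)}$ operations and succeeds with probability at least $2^{-(k/\epsilon)^{O(1)}}\ell^{-O(k)}$. After $J=2^{(k/\epsilon)^{O(1)}}\ell^{O(k)}$ trials in total, some trial has succeeded with probability at least $\frac56$.

*Selecting a solution.* We estimate cluster weights by sampling pairs, as in [13, 15]. In a set $T$ of size $m\ge2$, the triangle inequality bounds every distance by $w(T)/(m-1)$. This is $m/2$ times the mean distance. By Chernoff's bound, $O(m\delta^{-2}\log(12kJ))$ random pairs estimate $w(T)$ within a factor $1\pm\delta$, except with probability $1/(6kJ)$.

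Estimate all clusters of all trials in this way, compute the penalties exactly, and return the solution of least estimated cost. With probability at least $\frac23$, its cost is at most
$$\frac{1+\delta}{1-\delta}(1+126\delta)\,\text{opt}\le(1+\epsilon)\,\text{opt}.$$
The total number of operations is as stated, and its second form follows from (15). ∎
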